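# Compressing Almost as Well as the Best Dictionary of Interleaved Sequential Patterns

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lam, Mörchen, Fradkin and Calders encode a sequence database with a dictionary of patterns whose occurrences may contain gaps and may interleave. Their algorithms for minimizing the description length are heuristics without a guarantee. In this paper we ask whether the compression achieved by the optimal dictionary can be reached efficiently at all. First, for every $\varepsilon>0$ we give a deterministic lossless compressor that runs in time $n^{O(1/\varepsilon)}$ and encodes every database of $n$ events in at most $(1+\varepsilon)\mathrm{OPT}+0.531n+o(n)$ bits. There is no restriction on the number or length of the patterns, on the gaps, or on the depth of interleaving, and the alphabet may have up to $n$ letters. The compressor uses its own format and does not output a dictionary. Second, under the sparse learning parity with noise assumption with three variables per equation, we show that a linear term is necessary: over some fixed alphabet, no polynomial-time compressor always achieves $\mathrm{OPT}+0.05n$.

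## 1 Introduction

Pattern mining by the Minimum Description Length (MDL) principle scores a set of patterns by the number of bits needed to describe the data with it. Event logs are often written by many concurrent processes, so the patterns must be allowed to interleave. Lam et al. [1] designed an encoding for this situation. They gave evidence that optimizing it is intractable, and proposed the heuristics SeqKrimp and GoKrimp.

Figure 1 shows the difficulty. Even when the pattern is known, the data need not tell us which events belong together. A wrong choice takes an event away from another occurrence. When the patterns are unknown as well, there are exponentially many candidates, and none has to appear as a contiguous substring.

```
data          a a b c b c
one reading   1 2 1 1 2 2
another       1 2 2 2 1 1
```
*Figure 1: Two ways to split a sequence into two occurrences of abc. In the second, one occurrence overtakes the other.*

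Suppose, then, that some dictionary describes the data very briefly. Can an efficient algorithm produce a description of about the same length? This is the relevant question for applications that use only code lengths, such as classification or change detection by compression. We answer it as follows.

1. We give a compressor whose output is at most $1+\varepsilon$ times the optimal description length of [1], plus $(\log_2 e)/e<0.531$ bits per event, plus a sublinear term. It runs in polynomial time for fixed $\varepsilon$ (Theorem 2).
2. We show that, under a sparse parity assumption, the additive constant cannot be reduced to $0.05$ bits per event, even over a fixed alphabet (Theorem 1).
3. When the dictionary and its codeword lengths are given, we obtain the additive bound without the factor $1+\varepsilon$. The algorithm makes one pass, with $O(\log n)$ arithmetic operations per event and dictionary symbol (Theorem 3).

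These results concern code length. They do not give an approximately optimal dictionary.

## 2 Related work

Earlier work falls into three groups: MDL pattern mining, compression with guarantees, and cryptographic limits on compression.

The first group begins with Krimp for itemsets [2]. For sequences, SQS [3] allows gaps, while GoKrimp [1], Squish [4] and the model of Fowkes and Sutton [5] also allow interleaving. All use heuristic search; see the survey [6]. Even deciding whether a string is an interleaving of copies of a given word is NP-complete [7]. We know of no earlier efficient compressor with a nontrivial worst-case guarantee against the optimum of [1].

The second group contains a precedent for contiguous patterns. The smallest grammar is hard to find, yet the LZ77 parsing has no more phrases than that grammar has symbols [8, 9]. Kosoy [10] gives efficient predictors with mistake bounds in terms of such measures, including one that copies along arithmetic progressions. In our setting each occurrence has its own arbitrary gaps, and we keep track of the leading constant of the length in bits.

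Our main tool is prediction with *specialists*, due to Freund, Schapire, Singer and Warmuth [11]. Lemma 3 is their weight conservation argument with rounding added. Koolen, Adamskiy and Warmuth [12] used specialists to avoid an intractable Bayesian mixture, and we follow that idea. Summing their guarantees over a cover resembles Shearer's entropy inequality [13]. What we add is a family of specialists that handles unknown interleaved dictionaries in polynomial time, and its analysis.

The third group rests on the fact that pseudorandom data cannot be compressed efficiently [14, 15]. We need pseudorandom data that is compressible *in the particular encoding of* [1]. We obtain it from sparse noisy parities [16, 17], using a second-moment argument of the kind used for random subset sums [18].

## 3 Preliminaries

A database is a list of sequences over an alphabet $\Sigma$ of size $\sigma$. We write $x=x_1\cdots x_n$ for their concatenation and assume $2\le\sigma\le n$. The description length of [1] does not charge for $\Sigma$ or for the sequence lengths, so the decoder knows these.

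Logarithms are binary, $H$ denotes entropy, $[n]=\{1,\dots,n\}$, and $0\log(1/0)=0$. We use two standard facts [19].

* **Gibbs' inequality.** If $u_w\ge0$, $U=\sum_w u_w$, $p_w>0$ and $\sum_w p_w\le1$, then $\sum_w u_w\log(U/u_w)\le\sum_w u_w\log(1/p_w)$.
* **Arithmetic coding.** Suppose each symbol receives a rational probability $q_i$ computed from the preceding symbols. Then the string has a prefix-free code of length at most $\sum_i\log(1/q_i)+2$. Encoding and decoding take polynomial time if computing the probabilities does.

## 4 Data Encoding Scheme

This section recalls the encoding of [1]. A gap $g\ge1$ is written in the Elias code, whose length is
$$\gamma(g)=2\lfloor\log g\rfloor+1,\qquad \sum_{g\ge1}2^{-\gamma(g)}=1 .$$
An *occurrence* $\omega$ of a word $w$ of length $k$ is a list of positions $i_1<\dots<i_k$ in one sequence that spells $w$. Its *gap cost* is $g(\omega)=\sum_{c<k}\gamma(i_{c+1}-i_c)$.

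**Definition 1 (Encoding).** An encoding $C$ consists of a dictionary $D\supseteq\Sigma$ and a partition of $[n]$ into occurrences of words of $D$, called *pointers*. The *usage* $f(w)$ is one plus the number of pointers to $w$. For a letter, we also add the number of its appearances in the non-singleton words of $D$.

Let $F=\sum_{w\in D}f(w)$, let $G$ be the total gap cost, and let $N$ be the number of pointers. There are $n-N$ gaps, so $G\ge n-N$. The description length is
$$L(C)=\sum_{w\in D}f(w)\log\frac F{f(w)}+G .$$

**Example 1.** Take $D=\{a,b,c,abc\}$ in Figure 1. Both readings have $G=8$. The word $abc$ has usage 3, and each letter has usage 2.

## 5 Problem Definition

Let $\mathrm{OPT}(x)=\min_C L(C)$, the minimum being over all dictionaries and all partitions.

**Definition 2 (Compressor).** A compressor is a deterministic algorithm $Z$ that maps databases to binary strings and is injective once $\Sigma$ and the sequence lengths are fixed.

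We ask how close $|Z(x)|$ can be to $\mathrm{OPT}(x)$ on every input when $Z$ runs in polynomial time.

## 6 Complexity Analysis

This section shows that a loss linear in $n$ is unavoidable under the following assumption.

**Assumption (3-sparse LPN).** For every integer $K\ge1$ and every $\eta\in(0,1/2)$ there are matrices $A_M\in\mathbb F_2^{KM\times M}$, for $M\ge3$, with three ones per row and the following property. Let $s$ be uniform and let $\zeta$ have independent Bernoulli($\eta$) entries. Then circuits of size polynomial in $M$ distinguish $A_Ms+\zeta$ from a uniform vector with only negligible advantage.

This is the sparse parity assumption of [16, 17] with a linear number of equations. The usual candidates are random matrices without short row dependencies. We need only one good family. In particular we do not assume hardness on all expanders, which fails in some regimes [20].

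**Theorem 1.** *Under the 3-sparse LPN assumption there is a fixed alphabet $\Sigma$ such that every polynomial-time compressor $Z$ satisfies*
$$|Z(x)|>\mathrm{OPT}(x)+|x|/20$$
*for infinitely many sequences $x$ over $\Sigma$.*

The reduction uses a Markov chain with a blank state 0 and three colours 1, 2, 3. Its transition matrix is
$$\frac18\begin{pmatrix}5&1&1&1\\3&3&1&1\\3&1&3&1\\3&1&1&3\end{pmatrix},$$
and its stationary distribution is $(\frac12,\frac16,\frac16,\frac16)$. Let $\chi$ be a stationary path of length $B$, called a *colouring*. Let $S_c$ be the set of positions of colour $c$. The *mask* $\mu=S_1\cup S_2\cup S_3$ is the set of non-blank positions. We need four rates.

* The indicator of $\mu$ is a symmetric binary chain with entropy rate
$$h=H(\tfrac38,\tfrac58)=0.95443\ldots$$
* Given $\mu$, its maximal runs are coloured independently. The first colour of a run is uniform, and each later position keeps the colour with probability $3/5$. So the entropy rate of $\chi$ given $\mu$ is
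$$\lambda=\tfrac12\left[\tfrac38\log3+\tfrac58H(\tfrac35,\tfrac15,\tfrac15)\right]=0.72560\ldots$$
* Within a run, the indicator of $S_c$ is also a Markov chain. So the entropy rate of $S_c$ given $\mu$ is
$$\tfrac12\left[\tfrac38H(\tfrac13,\tfrac23)+\tfrac5{24}H(\tfrac35,\tfrac25)+\tfrac5{12}H(\tfrac15,\tfrac45)\right]=0.4237\ldots>\lambda/2 .$$
* The return time to a colour is at least $t\ge2$ with probability $\frac58(\frac78)^{t-2}$. So the gap cost per position of $S_1,S_2,S_3$ together is
$$\kappa=\tfrac12\Big[1+\tfrac54\sum_{j\ge1}(\tfrac78)^{2^j-2}\Big]=1.99193\ldots$$

These values give
$$h+\tfrac32\lambda-\kappa>0.0508. \tag{6.1}$$

Fix a small $\delta>0$. Call $\chi$ *typical* if

1. $\Pr[\chi\mid\mu]\le2^{-(\lambda-\delta)B}$;
2. $\Pr[S_c\mid\mu]\le2^{-(\lambda/2-\delta)B}$ for $c=1,2,3$;
3. the sets $S_c$ are nonempty and their total gap cost is at most $(\kappa+\delta)B$.

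By the law of large numbers, applied to the transitions and to the return times, $\chi$ is typical with probability tending to 1 as $B\to\infty$.

Put $m=\lfloor(\lambda/2-2\delta)B\rfloor$ and $\Sigma=\{\square\}\cup\mathbb F_2^m$. A *block with checksum* $y\in\mathbb F_2^m$ is the following random string of length $B$. Draw a mask $\mu$ and write $\square$ outside it. If $\mu$ is nonempty, fill it with uniform vectors conditioned to have sum $y$.

We prove two lemmas, from which Theorem 1 follows. The first says that a block generated from a sum alone can usually be split into any prescribed three summands.

**Lemma 1.** *Let $B$ be large enough in terms of $\delta$, and fix $z_1,z_2,z_3\in\mathbb F_2^m$. With probability at least $1-\delta$, a block with checksum $z_1+z_2+z_3$ has a typical colouring of its mask in which the letters of $S_c$ sum to $z_c$ for $c=1,2,3$.*

*Proof.* With probability $1-o(1)$ the mask satisfies $\tau:=\Pr[\chi\text{ typical}\mid\mu]\ge1/2$. Fix such a mask. Say that $\chi$ *succeeds* if it has the required sums, and put
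$$Y=\sum_{\chi\text{ typical}}\Pr[\chi\mid\mu]\,\mathbf 1[\chi\text{ succeeds}].$$

Work in $\mathbb F_2^{\mu}$ modulo the all-ones vector. Subsets that are linearly independent in this quotient have independent uniform letter sums. The three classes of a typical colouring are the three nonzero vectors of a plane in the quotient. Two class sums determine the third, so $\mathbb EY=\tau2^{-2m}$.

If the planes of $\chi$ and $\chi'$ meet in dimension $t$, both succeed with probability at most $2^{-(4-t)m}$. Fix $\chi$.

* If $t\ge1$, some class of $\chi'$ is a class of $\chi$ or its complement in $\mu$. By condition 2, the typical $\chi'$ of this kind have total probability at most $18\cdot2^{-(\lambda/2-\delta)B}$.
* If $t=2$, every class of $\chi'$ is one of these six sets. This leaves at most 216 colourings, and condition 1 applies to each.

Therefore
$$\mathbb EY^2\le2^{-4m}\left(\tau^2+18\cdot2^{m-(\lambda/2-\delta)B}+216\cdot2^{2m-(\lambda-\delta)B}\right)=(1+o(1))(\mathbb EY)^2 .$$
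Hence $\Pr[Y>0]\ge(\mathbb EY)^2/\mathbb EY^2=1-o(1)$, uniformly in $z_1,z_2,z_3$. ∎

Now apply the assumption with $K=B$ and $\eta=\delta/m$, and let $R=\lceil\log M\rceil$. Take $mR$ independent samples in $\mathbb F_2^{KM}$ and group them into $R$ batches of $m$. The $i$-th coordinates of batch $r$ form a vector $y_{i,r}\in\mathbb F_2^m$.

A *sheet* lists, for each equation $i=1,\dots,KM$ in turn, $R$ blocks with checksums $y_{i,1},\dots,y_{i,R}$. The sequence $x$ is the concatenation of $M^{c_0}$ independent sheets, for a constant $c_0$. In the *uniform case* all samples are uniform. In the *parity case* each is distributed as $A_Ms+\zeta$.

**Lemma 2.** *For suitable constants $\delta,B,c_0$ and all large $M$, the parity case has*
$$\mathbb E\,\mathrm{OPT}(x)\le n\,(m/2+h-0.0505).$$

*Proof.* We construct an encoding. In each sheet, the secrets assign vectors $z_{v,1},\dots,z_{v,R}\in\mathbb F_2^m$ to every variable $v$. If equation $i$ has variables $v_1,v_2,v_3$, then $y_{i,r}=z_{v_1,r}+z_{v_2,r}+z_{v_3,r}$ with probability at least $1-\delta$.

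Call a block *good* if this equality holds and the colouring of Lemma 1 exists. A block is good with probability at least $1-2\delta$. In a good block, give $S_c$ to $v_c$. In any other block, give the whole mask to $v_1$.

Split the equations of each variable, in order, into as few groups of size at most $K$ as possible. There are at most $3KM/K+M=4M$ groups per sheet. The positions given to a variable within one group form one pointer, if there are any. Blanks are singleton pointers.

The word of a group has the following prefix-free description. First write the number of equations in the group and the $mR$ secret bits of the variable. Then, for each block, write whether it is good, the number of letters taken from it, and these letters. In a good block omit the last letter, because the secret determines it.

Descriptions have length $O_B(\log M)$. Let $D$ consist of $\square$ and all nonempty words that have a description of this form; these include all letters. Put $p(\square)=1-\delta$. For the other words put $p(w)=\delta2^{-\mathrm{len}(w)}$, where $\mathrm{len}(w)$ is the length of a shortest description. Gibbs' inequality gives
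$$L\le\sum_w f(w)\log(1/p(w))+G .$$
The part of the usages that comes from the dictionary contributes $M^{O_B(1)}$ bits, independently of $c_0$. Choose $c_0$ so that this is $o(n)$.

For large $M$, the remaining expected costs per block are bounded as follows.

* Letters cost at most $mB/2-3m(1-2\delta)$.
* Blanks cost at most $B\log\frac1{1-\delta}\le2\delta B$.
* Flags and letter counts cost $O(\log B)$.
* Group headers cost at most $4M(mR+\lceil\log K\rceil+\log\frac1\delta)/(KMR)=O(1)$, since $m\le K$.
* Gaps inside a good block cost at most $(\kappa+\delta)B$. Inside any other block they cost at most $2B$, since $\gamma(g)\le2g$. The expectation is at most $(\kappa+5\delta)B$.
* A gap that crosses $t\ge1$ block borders within one equation costs $O(t\log B)$. Each border is crossed by at most three such gaps, which gives $O(\log B)$ per block.
* At most three gaps from earlier equations end in the $R$ blocks of an equation. Each costs at most $\gamma(KMRB)\le3R$, which gives $O(1)$ per block.

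Adding these and substituting the value of $m$,
$$\frac{\mathbb E\,\mathrm{OPT}(x)}n\le\frac m2-\frac32\lambda+\kappa+O\Big(\delta+\frac{\log B}B\Big)+o(1),$$
with an absolute constant in the $O$-term. Choose $\delta$ small, then $B$ large, and apply (6.1). ∎

*Proof of Theorem 1.* Suppose $|Z(x)|\le\mathrm{OPT}(x)+n/20$ for all long $x$. The encoding by singletons shows that $|Z(x)|\le c_1n$ for a constant $c_1$.

In the uniform case the blocks are independent and their non-blank letters are independent and uniform. Thus $H(x)\ge n(m/2+h)$. Since $Z$ is injective,
$$\mathbb E|Z(x)|\ge H(x)-\log(c_1n+1)\ge n(m/2+h)-O(\log n).$$
In the parity case, Lemma 2 gives $\mathbb E|Z(x)|\le n(m/2+h-0.0005)$.

Consider the test that builds $x$ from the samples and accepts with probability $|Z(x)|/2^{\lceil\log(c_1n)\rceil}$. It runs in polynomial time and has constant advantage on $mRM^{c_0}$ samples. A hybrid argument gives polynomial-size circuits with inverse polynomial advantage on a single sample. This contradicts the assumption. ∎

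## 7 Algorithms

This section proves the main result, which needs no assumption.

**Theorem 2.** *For every $\varepsilon\in(0,1)$ there is a compressor $Z$ whose encoder and decoder run in time $n^{O(1/\varepsilon)}$, such that for every database and every encoding $C$ of it with $N$ pointers,*
$$|Z(x)|\le(1+\varepsilon)L(C)+\min\Big\{\frac{\log e}e\,n,\ (n-N)\log e\Big\}+O_\varepsilon(n^{3/4}\log^2n).$$

The middle term is at most $0.531$ bits per event and at most $1.443$ bits per gap. We first explain the idea for a known dictionary.

### 7.1 Compressing with a given dictionary

Let $p$ be a positive probability distribution on $D$, and let $\|D\|=\sum_{w\in D}|w|$.

**Algorithm 1.** For $i=1,\dots,n$:

1. For every $w\in D$ set $W_i(w,1)=p(w)/n$. For $1\le c<|w|$ set
$$W_i(w,c+1)=\sum_{t<i,\ x_t=w_c}2^{-\gamma(i-t)}\,\frac{W_t(w,c)}{Q_t(x_t)} .$$
2. Let $Q_i$ be the distribution on $\Sigma$ with $Q_i(a)$ proportional to $\sum_{(w,c):\,w_c=a}W_i(w,c)$.
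3. Code $x_i$ with $Q_i$.

**Theorem 3.** *Algorithm 1 computes its probabilities with $O(n\|D\|\log n)$ arithmetic operations. For every encoding with dictionary $D$ whose pointers spell $w^1,\dots,w^N$,*
$$\sum_{i=1}^n\log\frac1{Q_i(x_i)}\le\sum_{t=1}^N\log\frac1{p(w^t)}+G+N\log\frac nN .$$

*Proof.* The function $\gamma$ is constant on dyadic intervals. So prefix sums give each entry with $O(\log n)$ operations.

Consider all pairs $(w,\omega)$, where $\omega$ is an increasing list of $|w|$ positions that starts in $[n]$ and may run past $n$. Give the pair weight $p(w)2^{-g(\omega)}/n$, so that the total is 1. At its $c$-th position the pair forecasts $w_c$. A wrong forecast sets its weight to zero, and a correct one at position $i$ divides it by $Q_i(x_i)$.

By induction, $W_i(w,c)$ is the total weight, just before step $i$, of the pairs with word $w$ and $c$-th position $i$. By the choice of $Q_i$, the total weight stays 1.

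The final weights of the $N$ pointers therefore sum to at most 1, so their logarithms sum to at most $-N\log N$. As the pointers partition $[n]$, these logarithms sum to
$$\sum_t\log p(w^t)-G-N\log n+\sum_i\log\frac1{Q_i(x_i)} .$$
Rearranging proves the bound. ∎

The algorithm never chooses a partition. It proves one inequality that holds for all partitions at once.

### 7.2 Compressing without a dictionary

Three obstacles remain when $D$ is unknown.

* There are too many words to enumerate. We code the letters one bit at a time, so that earlier bits restrict the candidates.
* A word must be paid for only once, although many of its occurrences may be in progress together. We track short gaps exactly and use a cheaper form of bookkeeping for long gaps.
* Usages are unknown. We recover the right pointer costs by summing over all subsets of the occurrences.

We may assume that $1/\varepsilon\ge2$ is an integer. We may also assume that $n$ is large in terms of $\varepsilon$, since smaller inputs can be written literally.

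Represent letters by strings of $b=\lceil\log\sigma\rceil$ bits. *Plane* $p$ consists of the $p$-th bits of $x_1,\dots,x_n$. We code the planes in order, each from left to right.

A *specialist* $s$ has an initial weight $\pi(s)$ and an *awake set* $A_s\subseteq[n]$. It forecasts every bit of every position in $A_s$, using the bits already coded. The initial weights sum to at most 1. Put $J=4bn$.

**Algorithm 2.** For $p=1,\dots,b$, apply the discarding rule given below. Then, for $i=1,\dots,n$:

1. Let $W_0,W_1$ be the total weights of the remaining specialists that are awake at $i$ and forecast 0 and 1, respectively.
2. Put $\alpha=W_1/(W_0+W_1)$, or $\alpha=1/2$ if the denominator is zero. Put $q_1=(1+\lfloor(J-2)\alpha\rfloor)/J$ and $q_0=1-q_1$.
3. Code the actual bit $y$ with probability $q_y$.
4. Remove the awake specialists that were wrong. Divide the weights of the other awake specialists by $q_y$.

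Let $\ell_i$ be the sum of $\log(1/q_y)$ over the $b$ bits of position $i$, and write $\ell(A)=\sum_{i\in A}\ell_i$. The output has at most $\ell([n])+2$ bits.

**Lemma 3.** *The specialists that survive to the end satisfy $\sum_s\pi(s)2^{\ell(A_s)}\le2$.*

*Proof.* We have $q_1\ge(1-2/J)\alpha$ and $q_0\ge(1-2/J)(1-\alpha)$. So a step multiplies the total weight by at most $(1-2/J)^{-1}$. Moreover $(1-2/J)^{bn}\ge1/2$. The final weight of a survivor is $\pi(s)2^{\ell(A_s)}$. ∎

To define the specialists, put
$$T=\Big\lceil\frac{\log n}\varepsilon\Big\rceil,\quad g_0=\Big\lceil\frac{\log n}{\log\log n}\Big\rceil,\quad\nu(j)=\frac1{j(j+1)},\quad\varphi(d)=\frac{\nu(\lfloor\log d\rfloor+1)}{2^{\lfloor\log d\rfloor}} .$$
Both $\nu$ and $\varphi$ are nonincreasing probability distributions on the positive integers. Every specialist has a parameter $j\in[n]$, and we write $\beta=j/n$.

**Letter specialists.** For each $j$, each $a\in\Sigma$ and each $A\subseteq[n]$, one specialist is awake on $A$ and forecasts the bits of $a$. Its weight is
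$$\frac{\nu(j)}{2\sigma}\,\beta^{|A|}(1+\beta)^{-n}.$$
These weights sum to at most $1/2$.

**Definition 3 (Forest).** Let $1\le k\le T+1$. A $k$-forest is a set of *nodes* $V\subseteq[n]$, partitioned into nonempty *columns* $1,\dots,k$, together with parent links. Each node is either a *root*, which lies in column 1, or has exactly one link to an earlier node. Links are of two kinds, and a node has at most one child of each kind.

* A *near child* lies at distance at most $g_0$ from its parent and in the next column.
* A *far child* is the first node of $V$ after its parent, and may lie in any column.

The leftmost node of a column is its *head*. Every node receives two factors.

| Factor | Case | Value |
|---|---|---|
| near | near child at distance $g$ | $(1-\varepsilon)2^{-\gamma(g)}$ |
| near | no near child, column less than $k$ | $\varepsilon$ |
| near | column $k$ | $1$ |
| far | far child at distance $d$ | $\varepsilon\varphi(d)/k$ |
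| far | no far child | $1-\varepsilon$ |

**Forest specialists.** For each $j$, each $k$ and each $k$-forest, one specialist is awake on the nodes other than heads. At a node it forecasts the corresponding bit of the head of that column, which has already been coded. Its weight is
$$\tfrac12\,\nu(k)\nu(j)\,\beta^{\#\text{roots}}(1+\beta)^{-n}\prod(\text{factors}). \tag{7.1}$$

Fix $k$ and the set of roots. The factors are probabilities of independent choices in a branching process, and distinct forests are distinct outcomes. Hence their products sum to at most 1. Summing over root sets, $j$ and $k$, the weights (7.1) sum to at most $1/2$.

**Discarding rule.** Truncate each letter of $x$ to its first $p-1$ bits. Let $\mathcal W_{p-1}$ be the set of words spelled in this truncated string by increasing position lists of gap cost at most $T$. Before plane $p$, discard every forest specialist whose truncated heads, read in column order, do not spell a word of $\mathcal W_{p-1}$. The decoder can apply this rule too.

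### 7.3 Running time

**Lemma 4.** *Algorithm 2 and its decoder can be implemented in time $n^{O(1/\varepsilon)}$.*

*Proof.* It suffices to compute $W_0$ and $W_1$ at position $i$ of plane $p$. Let $r_v$ be the product of the numbers $1/q_y$ over the bits of position $v$ coded so far. A remaining specialist has current weight $\pi(s)\prod_{v\in A_s}r_v$. For letter specialists with fixed $a$ and $j$, the sum over $A$ factors over the positions.

A position list is determined by its start and by the concatenated Elias codes of its gaps. So $\mathcal W_{p-1}$ has at most $n2^{T+1}$ words and can be enumerated.

Fix $j$ and a word $w\in\mathcal W_{p-1}$ of length $k$. The truncations of $w$ passed all earlier discarding tests. So a forest whose heads spell $w$ remains exactly when, for every column $c$:

* all its nodes have $w_c$ as their first $p-1$ bits, and
* its nodes to the left of $i$ agree in bit $p$.

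We sum over these forests by a dynamic program that scans the positions $1,\dots,n$. Its state records:

1. for each column, whether its head has been placed and, if known, the $p$-th bit of that head;
2. for each of the next $g_0$ positions, the column of the near child promised there, if any;
3. the position and column of the promised far child, if any;
4. the forecast at $i$, if one has been made.

At each position, the program places the promised child. If none is promised there, it may place a root or skip the position. For a new node it checks the two conditions above and chooses the children. It multiplies by the factors, by $\beta$ for a root, and by $r_v$ for a node that is not a head.

The program rejects two promises for one position, and any node placed before a pending far child. Thus at most one far child is ever pending. It accepts if all columns are nonempty and no promise is left. Accepting runs correspond bijectively to the required forests.

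There are at most $3\cdot4^k(k+1)^{g_0}(nk+1)=n^{O(1/\varepsilon)}$ states. Each $q_y$ is a multiple of $1/J$, so all the weights have a common denominator of polynomial bit length. Exact arithmetic therefore suffices. ∎

### 7.4 Code length

A *tile* is a family of $u\ge1$ disjoint occurrences $\omega_1,\dots,\omega_u$ of one word, at least one of which has gap cost at most $T$. The length $k$ of the word is then at most $T+1$. Column $c$ of the tile consists of the $c$-th positions of the occurrences. Its leftmost position is again called a head. The *body* of the tile is the set of its positions other than heads.

Put $\tilde g(\omega)=(1+5\varepsilon)g(\omega)+4\varepsilon$.

**Lemma 5.** *For every tile and every nonempty $I\subseteq[u]$ there is a forest with node set $\bigcup_{t\in I}\omega_t$, with columns inherited from the tile and with $|I|$ roots. Its specialists survive, and the product of its factors is at least $\prod_{t\in I}2^{-\tilde g(\omega_t)}$.*

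*Proof.* Make the first position of each occurrence a root. A position that follows a gap $g\le g_0$ becomes the near child of its predecessor in the occurrence. A position that follows a gap $g>g_0$ becomes the far child of the node immediately before it, which lies at some distance $d\le g$.

This is a forest. All nodes of a column carry the same letter, so no forecast is wrong. The word has an occurrence of gap cost at most $T$, so the forest is never discarded.

The terms $1-\varepsilon$ cost at most $2k\log\frac1{1-\varepsilon}\le4\varepsilon k$ bits per occurrence. Apart from them, a gap $g\le g_0$ costs $\gamma(g)$. A gap $g>g_0$ accounts for one near factor $\varepsilon$ and one far factor, so it costs at most
$$2\log\tfrac1\varepsilon+\log k+\log g+2\log(\log g+2).$$

Here $\log k\le\log\log n+O_\varepsilon(1)=(1+o(1))\log g_0$. So this cost is at most $(2+o(1))\log g$, uniformly over $g>g_0$. Since $\gamma(g)\ge2\log g-1$, it is at most $(1+\varepsilon)\gamma(g)$ for large $n$.

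An occurrence $\omega$ thus costs at most $(1+\varepsilon)g(\omega)+4\varepsilon k$. This is at most $\tilde g(\omega)$, because $k\le g(\omega)+1$. ∎

**Lemma 6.** *There is a function $\xi$, with $\xi(u)=0$ for $u\le\sqrt n$ and $\xi(u)=O_\varepsilon(\sqrt u\log^2n)$ otherwise, such that the following hold.*

*(a) The body $Y$ of a tile with $u$ occurrences satisfies*
$$\ell(Y)\le(1+\varepsilon)u\log\frac nu+\sum_t\tilde g(\omega_t)+\xi(u).$$

*(b) A set $A$ of $u$ positions that carry the same letter satisfies*
$$\ell(A)\le(1+\varepsilon)u\log\frac nu+\log\sigma+\xi(u).$$

*Proof.* We use $(1+\beta)^n\le e^j$ throughout.

Suppose first that $1\le u\le\sqrt n$. Take $j=u$ and $I=[u]$. Lemmas 3 and 5 give
$$\ell(Y)\le u\log\frac nu+\sum_t\tilde g(\omega_t)+u\log e+\log\frac4{\nu(k)\nu(u)} .$$
The last two terms are $O_\varepsilon(u\log\log n)$, which is at most $\varepsilon u\log(n/u)$ for large $n$. This proves (a). For (b), use the letter specialist with $j=u$; the factor $1/\sigma$ takes the place of $\nu(k)$.

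Now suppose that $u>\sqrt n$. Lemma 3, applied to the letter specialist with $j=1$, letter $x_i$ and awake set $\{i\}$, shows that
$$\ell_i\le\ell_{\max}:=2\log n+5 .$$

Take $j=\lceil\sqrt u\rceil$ and put $\rho_t=2^{\ell(\omega_t)-\tilde g(\omega_t)}$. The forests of Lemma 5 are distinct for distinct $I$, and each has $k$ heads. Applying Lemma 3 to all of them together gives
$$\tfrac12\nu(k)\nu(j)\,e^{-j}\,2^{-k\ell_{\max}}\Big(\prod_{t=1}^u(1+\beta\rho_t)-1\Big)\le2 .$$
Hence $\prod_t(1+\beta\rho_t)\le e^{j+\Lambda}$ for some positive $\Lambda=O_\varepsilon(\log^2n)$.

Let $\rho$ be the geometric mean of the $\rho_t$. The function $y\mapsto\ln(1+\beta e^y)$ is convex, so $(1+\beta\rho)^u\le e^{j+\Lambda}$. Using $e^y-1\le ye^y$ and $\beta=j/n$, we get
$$\rho\le\frac nu\Big(1+\frac\Lambda j\Big)e^{(j+\Lambda)/u}.$$
Consequently
$$\sum_t\big(\ell(\omega_t)-\tilde g(\omega_t)\big)=u\log\rho\le u\log\frac nu+\Big(\frac{u\Lambda}j+j+\Lambda\Big)\log e ,$$
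which proves (a). For (b), sum in the same way over the letter specialists of all subsets of $A$, with $\rho_i=2^{\ell_i}$. The factor $1/\sigma$ is absorbed in $\Lambda$. ∎

*Proof of Theorem 2.* The running time is given by Lemma 4. Fix an encoding $C$. For a non-singleton word $w$, let $u(w)=f(w)-1$ be its number of pointers, and let $G_w$ be their total gap cost.

*Cutting words into tiles.* Suppose $u(w)\ge1$. Give each of the $|w|-1$ links of $w$ its average gap cost over the pointers to $w$. Scan the links from left to right with a running sum. When a link would bring the sum above $T$, cut the word at that link and reset the sum to zero.

Each piece has average gap cost at most $T$, so its $u(w)$ occurrences form a tile. There are at most $G_w/(u(w)T)$ cuts. Therefore the terms $u(w)\log(n/u(w))$, one for each piece of $w$, add up to at most
$$u(w)\log\frac n{u(w)}+\frac{G_w}T\log n\ \le\ u(w)\log\frac n{u(w)}+\varepsilon G_w .$$

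Non-singleton pointers cover at most $2(n-N)\le2G$ positions. So the tiles contain at most $2G$ occurrences, and their values $\tilde g$ sum to at most $(1+13\varepsilon)G$.

*Paying for the heads.* For a letter $a$, let $A_a$ consist of the singleton pointers to $a$ and the heads that carry $a$. Put $u(a)=|A_a|$. There is at most one head for each symbol of a non-singleton dictionary word, so $u(a)\le f(a)-1$. The sets $A_a$ and the bodies of the tiles partition $[n]$.

*Summing.* Apply Lemma 6 to every tile and every nonempty $A_a$. The values of $u$ sum to at most $2n$, and $\sqrt u\le un^{-1/4}$ when $u>\sqrt n$. So the terms $\xi$ sum to $O_\varepsilon(n^{3/4}\log^2n)$. We obtain
$$\ell([n])\le(1+\varepsilon)\Big[\sum_{w\in D}u(w)\log\frac n{u(w)}+\sigma\log\sigma\Big]+(1+15\varepsilon)G+O_\varepsilon(n^{3/4}\log^2n). \tag{7.2}$$

Let $U=\sum_{w\in D}u(w)$, so that $U\ge N$. Two applications of Gibbs' inequality give
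$$\sum_wu(w)\log\frac U{u(w)}\le\sum_wu(w)\log\frac F{f(w)},\qquad\sigma\log\sigma\le\sum_{a\in\Sigma}\log\frac F{f(a)} .$$
As $u(w)+1\le f(w)$ for all $w$, the bracket in (7.2) is at most $L(C)-G+U\log(n/U)$.

The inequalities $\ln y\le y/e$ and $\ln y\le y-1$ give
$$U\log\frac nU\le\Delta:=\min\Big\{\frac{\log e}e\,n,\ (n-N)\log e\Big\}\le2G .$$
Hence
$$\ell([n])\le(1+17\varepsilon)L(C)+\Delta+O_\varepsilon(n^{3/4}\log^2n).$$
Running the algorithm with $1/\lceil17/\varepsilon\rceil$ in place of $\varepsilon$ proves the theorem. ∎

Over a fixed alphabet we have $\mathrm{OPT}(x)\le(n+\sigma)\log\sigma$. Since $(\log e)/e=0.5307\ldots$, a small enough $\varepsilon$ and Theorem 1 give the following.

**Corollary 1.** *Over every fixed alphabet, some polynomial-time compressor uses at most $\mathrm{OPT}(x)+0.531n$ bits on all sufficiently long databases. Under the 3-sparse LPN assumption, this statement is false with $0.05$ in place of $0.531$.*

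## 8 Conclusions and future work

The compression achieved by the best dictionary of interleaved patterns can be reached in polynomial time, up to a factor $1+\varepsilon$ and about half a bit per event, without finding the dictionary. Under the 3-sparse LPN assumption, a positive loss per event is unavoidable.

Theorem 2 also yields a test for structure. The code is prefix-free, so under any null distribution $P$ it beats $-\log P(x)$ by $t$ bits with probability at most $2^{-t}$. On the other hand, it does so whenever some dictionary beats $-\log P(x)$ by $t$ bits plus the losses in Theorem 2.

Three questions remain. The best additive constant is not determined. Lemma 5 uses the factor 2 in the length of the Elias code, so we make no claim for shorter gap codes. Finally, the exponent and hidden constants of Algorithm 2 are far too large for practice, and we report no experiments. Algorithm 1 is much cheaper, and it is natural to ask whether its weights can guide the search for patterns.

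## References

[1] H. T. Lam, F. Mörchen, D. Fradkin, T. Calders. Mining compressing sequential patterns. *Statistical Analysis and Data Mining* 7(1):34–52, 2014.

[2] J. Vreeken, M. van Leeuwen, A. Siebes. Krimp: mining itemsets that compress. *Data Mining and Knowledge Discovery* 23(1), 2011.

[3] N. Tatti, J. Vreeken. The long and the short of it: summarising event sequences with serial episodes. KDD 2012.

[4] A. Bhattacharyya, J. Vreeken. Efficiently summarising event sequences with rich interleaving patterns. SDM 2017.

[5] J. Fowkes, C. Sutton. A subsequence interleaving model for sequential pattern mining. KDD 2016.

[6] E. Galbrun. The minimum description length principle for pattern mining: a survey. arXiv:2007.14009, 2022.

[7] M. Warmuth, D. Haussler. On the complexity of iterated shuffle. *Journal of Computer and System Sciences* 28(3), 1984.

[8] M. Charikar, E. Lehman, D. Liu, R. Panigrahy, M. Prabhakaran, A. Sahai, A. Shelat. The smallest grammar problem. *IEEE Transactions on Information Theory* 51(7), 2005.

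[9] W. Rytter. Application of Lempel–Ziv factorization to the approximation of grammar-based compression. *Theoretical Computer Science* 302, 2003.

[10] V. Kosoy. Stringological sequence prediction I and III. arXiv:2603.26852 and arXiv:2609.19940, 2026.

[11] Y. Freund, R. Schapire, Y. Singer, M. Warmuth. Using and combining predictors that specialize. STOC 1997.

[12] W. Koolen, D. Adamskiy, M. Warmuth. Putting Bayes to sleep. NIPS 2012.

[13] F. Chung, R. Graham, P. Frankl, J. Shearer. Some intersection theorems for ordered sets and graphs. *Journal of Combinatorial Theory A* 43, 1986.

[14] A. Yao. Theory and applications of trapdoor functions. FOCS 1982.

[15] L. Trevisan, S. Vadhan, D. Zuckerman. Compression of samplable sources. *Computational Complexity* 14, 2005.

[16] M. Alekhnovich. More on average case vs approximation complexity. FOCS 2003.

[17] B. Applebaum, B. Barak, A. Wigderson. Public-key cryptography from different assumptions. STOC 2010.

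[18] R. Impagliazzo, M. Naor. Efficient cryptographic schemes provably as secure as subset sum. *Journal of Cryptology* 9, 1996.

[19] T. Cover, J. Thomas. *Elements of Information Theory*, 2nd ed. Wiley, 2006.

[20] J. Błasiok, P. Lou, A. Rosen, M. Sudan. Expanders meet Reed–Muller: easy instances of noisy k-XOR. arXiv:2604.04188, 2026.
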